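\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prbl}[thm]{Problem}
\newtheorem{que}[thm]{Question}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp converse to the Bernstein-Hoeffding method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernstein-Hoeffding method bounds $\PP[S\geq t]$ by applying Markov's
inequality to a convex function of $S$. We determine how much the best such
bound can lose when $S$ is an arbitrary sum of independent $[0,1]$-valued
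random variables. For every $t$ and every $c>0$ the bound is at most
$\max\{e,1+1/c\}\cdot\PP[S>t-c]$, and the constant is optimal for each $c$.
As a consequence, such sums satisfy a conditional form of Feige's inequality:
$\PP\big[S>\EE[S|A]-c\big]\geq\min\{c/(1+c),1/e\}\cdot\PP[A]$ for every event
$A$ of positive probability. We also treat the case in which each summand is
only known to lie in some class of distributions on $[0,1]$, so that one convex
function has to serve all of them. After the same shift, the method then loses
a factor that depends on $c$ alone, and this factor tends to
$\max\{e,1+1/c\}$ as the worst-case probability tends to zero. Finally, we show
that the conditional inequality fails for variables that are bounded on one
side only.
\end{abstract}

\section{Introduction}
\subsection{Motivation and related work}

For a real number $t$, let $\mathcal{F}_{ic}(t)$ be the set of convex functions
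$f:\RR\to[0,\infty)$ that are non-decreasing on $[t,\infty)$ and have $f(t)>0$.
For an integrable random variable $S$ set
\[ \beta_S(t):=\inf_{f\in\mathcal{F}_{ic}(t)}\frac{\EE[f(S)]}{f(t)} . \]
Markov's inequality gives $\PP[S\geq t]\leq\beta_S(t)$. Hoeffding
\cite{Hoeffding} worked with exponential functions $f$. Larger classes were
used by Eaton \cite{Eaton}, Pinelis \cite{Pinelisone} and Bentkus
\cite{Bentkus}. Pelekis, Ramon and Wang \cite{PRW} study the whole class
$\mathcal{F}_{ic}(t)$ under the name \emph{Bernstein-Hoeffding method}, and apply
it to summands with known means, variances, higher moments or conditional means.
As they observe, a convex function may be replaced by the positive part of its
tangent at $t$. Hence, writing $y_+=\max\{0,y\}$,
\begin{equation}\label{hinge}
\beta_S(t)=\inf_{a<t}\frac{\EE[(S-a)_+]}{t-a}.
\end{equation}
This identifies the best bound that the method can give. It does not say how
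good that bound is, which is the subject of this paper.

\begin{prbl}\label{problem}
Fix $c>0$. Find the least constant $K$ such that
\[ \beta_S(t)\leq K\cdot\PP[S>t-c] \]
for all $t$ and all sums $S$ of independent $[0,1]$-valued random variables.
Does such an estimate survive when $f$ has to be chosen from partial
information on the summands?
\end{prbl}

Some shift $c$ is unavoidable. If $S$ is a Bernoulli random variable of mean
$p$, then $\beta_S(p)=1$ whereas $\PP[S\geq p]=p$.

Most of what is known about $\beta_S$ rests on log-concavity. The following is
a special case of \cite[Lemma 4.2]{Bentkus}, where the argument is credited to
Pinelis.

\begin{thm}[Pinelis; Bentkus, $2004$]\label{hull}
Let $S$ be a bounded random variable and let $G^{\circ}$ be the least
log-concave majorant of $x\mapsto\PP[S\geq x]$. Then
$\beta_S(t)\leq e\cdot G^{\circ}(t)$.
\end{thm}

For a binomial random variable $G^\circ$ agrees with the tail at the integers,
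and this is the origin of the factor $e$ in Bentkus' inequality. Pinelis
\cite{Pinelistwo} refined estimates of this type for lattice distributions by
means of a half-step shift. However, as Bentkus points out, the tail of a sum
of two differently weighted Bernoulli random variables may fail to be
log-concave even on its support. For general summands, Talagrand
\cite{Talagrand} and Fan, Grama and Liu \cite{Fan} compare the tail with the
exponential bound, with error terms that are useful when the variance is large
and $t$ is in a restricted range. The closest result known to us that is free of
such restrictions is \cite[Lemma 1.13]{KK}.

\begin{thm}[Keller, Klein, $2019$]\label{KKthm}
Let $S$ be a sum of independent $[0,1]$-valued random variables and let
$x\leq y\leq z$. Then
\[ \PP[S>x]\cdot\PP[S>z]\leq\PP[S>y]\cdot\PP[S>x+z-y-1] . \]
\end{thm}

Theorem \ref{KKthm} is proved by a reflection argument. It can be used to obtain
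estimates of the kind asked for in Problem \ref{problem}, but we were not able
to derive the optimal constant for all $c$ from it, and our proofs do not use
it.

The constant will turn out to be the one in a conjecture of Feige \cite{Feige}.
The case $c=1$ of that conjecture was settled in \cite{Fu} and \cite{Nie},
building on \cite{VT}, and the general case in \cite[Corollary 1.3]{Ling}. After
a change of sign it reads as follows.

\begin{thm}[Ling, $2026$]\label{Lingthm}
Let $X_1,\ldots,X_n$ be independent, integrable and such that
$X_i\leq\EE[X_i]+1$. Then their sum $S$ satisfies
\[ \PP\big[S>\EE[S]-c\big]\geq\min\left\{\frac{c}{1+c},\frac1e\right\},
\quad\text{for all } c>0 . \]
\end{thm}

Since $\beta_S(\EE[S])=1$, this gives an estimate in Problem \ref{problem} at the
single point $t=\EE[S]$. It gives no information on the tail.

\subsection{Main results}

Throughout the paper we set
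\[ K_c:=\max\left\{e,\;1+\frac1c\right\},\quad\text{for } c>0. \]
Our first result answers the first part of Problem \ref{problem}.

\begin{thm}\label{main}
Let $X_1,\ldots,X_n$ be independent random variables with values in $[0,1]$ and
let $S=\sum_{i=1}^nX_i$. Then, for every real $t$ and every $c>0$,
\[ \PP[S\geq t]\;\leq\;\beta_S(t)\;\leq\;K_c\cdot\PP[S>t-c] . \]
For no value of $c$ can $K_c$ be replaced by a smaller constant.
\end{thm}

For instance, the method loses at most a factor $3$ after a shift by $1/2$, and
at most a factor $e$ after a shift by $1/(e-1)=0.58\ldots$. No assumption is made
on the variance, on lattice structure or on the range of $t$. We prove Theorem
\ref{main} in Section \ref{converse}, together with two consequences. The first
extends Theorem \ref{Lingthm}, for $[0,1]$-valued summands, from the mean to all
conditional means.

\begin{cor}\label{conditional}
Let $S$ be as in Theorem \ref{main}. For every event $A$ of positive
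probability and every $c>0$,
\[ \PP\big[S>\EE[S|A]-c\big]\geq
\min\left\{\frac{c}{1+c},\frac1e\right\}\cdot\PP[A] . \]
\end{cor}

The second says that domination by such a sum in the convex order always yields
a comparison of tails. We write $W\leq_{cx}S$ if $\EE[f(W)]\leq\EE[f(S)]$ for all
convex $f$.

\begin{cor}\label{convex}
Let $S$ be as in Theorem \ref{main} and let $W\leq_{cx}S$. For every real $t$
and every $c>0$,
\[ \PP[W\geq t]\leq K_c\cdot\PP[S>t-c] . \]
\end{cor}

The constants in both corollaries are optimal. Corollary \ref{convex} applies
to the sums of Bernstein random variables and of three-point random variables
in \cite[Theorems 4.3 and 1.10]{PRW}, and replaces the infimum in those bounds
by a tail probability. It also compares the sum of a sample drawn without
replacement from any finite population in $[0,1]$ with the sum of a sample
drawn with replacement (see \cite[Theorem 4]{Hoeffding}).

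The main step in the proof is an inequality that takes the place of
log-concavity. For an integrable random variable $S$, denote its tail and its
\emph{stop-loss transform} by
\[ G(x):=\PP[S>x],\qquad \Pi(x):=\EE[(S-x)_+]=\int_x^\infty G(y)\,dy . \]

\begin{thm}\label{key}
Let $S$ be as in Theorem \ref{main}. Then, for all real $y\leq x$,
\[ \Pi(x)\cdot\big(\Pi(y)-\Pi(y+1)\big)\leq G(x)\cdot\Pi(y) . \]
\end{thm}

In other words, if the mean excess $\EE[S-x\,|\,S>x]$ equals $r$, then $\Pi$
loses at most a fraction $1/r$ of its value on every unit interval that starts
to the left of $x$. We prove this in Section \ref{stoploss}.

We now turn to the second part of Problem \ref{problem}. Let
$\CC_1,\ldots,\CC_n$ be arbitrary non-empty sets of distributions on $[0,1]$.
They may prescribe moments, conditional means or probabilities of intervals,
as in \cite{PRW}. Call $S=\sum_iX_i$ \emph{admissible} if the $X_i$ are
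independent and the distribution of $X_i$ belongs to $\CC_i$. With suprema
over admissible sums, set
\[ \Psi_\CC(x):=\sup_S\PP[S>x],\qquad
\beta_\CC(t):=\inf_{f\in\mathcal{F}_{ic}(t)}\;\sup_S\frac{\EE[f(S)]}{f(t)} . \]
If every $\CC_i$ has a largest element in the convex order, as it does when only
the mean is prescribed, then Theorem \ref{main} gives
$\beta_\CC(t)\leq K_c\Psi_\CC(t-c)$. In general there is no such element, already
when two moments are prescribed (see \cite[Proposition 4.7]{PRW}), and different
admissible sums call for different functions $f$. In Section \ref{classes} we
show that one function nevertheless suffices.

\begin{thm}\label{minimax}
For all $c,\varepsilon>0$ there is $\delta_0=\delta_0(c,\varepsilon)>0$ such that,
for all $n$, all $\CC_1,\ldots,\CC_n$ as above and all $t$ with
$\Psi_\CC(t-c)\leq\delta_0$,
\[ \sup_S\PP[S\geq t]\;\leq\;\beta_\CC(t)\;\leq\;
(K_c+\varepsilon)\cdot\Psi_\CC(t-c) . \]
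Here $K_c$ cannot be replaced by a smaller constant. Moreover, there is a
constant $M_c$, depending on $c$ only, such that
$\beta_\CC(t)\leq M_c\cdot\Psi_\CC(t-c)$ for all $n$, all classes and all $t$.
\end{thm}

The proof uses compactness and does not give numerical values for $\delta_0$ and
$M_c$. Finally, in Section \ref{unbounded} we show that Theorem \ref{main}
tolerates an additional log-concave summand, but that Corollary
\ref{conditional} is false, whatever the constant, under the one-sided
assumption of Theorem \ref{Lingthm}.

\section{The stop-loss transform}\label{stoploss}

In this section we prove Theorem \ref{key}. We reduce to summands that take two
values and then add them in increasing order of their ranges. For this purpose
we need the inequality at every scale. Recall that $\Pi$ is convex and
non-increasing, with right derivative $-G$.

\begin{defn}
Let $b>0$. An integrable random variable has \emph{property $(P_b)$} if its tail
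and stop-loss transform satisfy
\[ \Pi(x)\cdot\frac{\Pi(y)-\Pi(y+b)}{b}\leq G(x)\cdot\Pi(y),
\quad\text{for all } y\leq x . \]
\end{defn}

\begin{lemma}\label{scale}
Property $(P_b)$ implies $(P_{b'})$ for every $b'\geq b$. If $\Pi$ is log-concave,
as it is for a constant random variable, then $(P_b)$ holds for every $b>0$.
\end{lemma}
\begin{proof}
By convexity, $(\Pi(y)-\Pi(y+b))/b$ is non-increasing in $b$ and is at most $G(y)$.
The former fact gives the first statement. If $\Pi$ is log-concave, then $G/\Pi$
is non-decreasing on $\{\Pi>0\}$. Hence $\Pi(x)G(y)\leq G(x)\Pi(y)$ for
$y\leq x$, which gives the second.
\end{proof}

The next lemma shows that $(P_b)$ survives the addition of a two-point random
variable whose range is exactly $b$.

\begin{lemma}\label{step}
Suppose that $W$ has property $(P_b)$ and let $B$ be a $\{0,1\}$-valued random
variable independent of $W$. Then $W+bB$ has property $(P_b)$.
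\end{lemma}
\begin{proof}
Let $G$ and $\Pi$ refer to $W$ and set
\[ \ell(x):=\Pi(x)-bG(x),\qquad D(y,x):=\Pi(x)\Pi(y+b)-\Pi(y)\ell(x) . \]
Property $(P_b)$ says that $D(y,x)\geq0$ whenever $y\leq x$. Let $p=\EE[B]$. Adding
$bB$ replaces $\Pi(z)$ by $(1-p)\Pi(z)+p\Pi(z-b)$, and acts on $\ell$ in the same
way. It therefore replaces $D(y,x)$ by
\[ (1-p)^2D(y,x)+p^2D(y-b,x-b)+p(1-p)M, \]
where $M:=D(y-b,x)+D(y,x-b)$. Fix $y\leq x$. It is enough to show that $M\geq0$.
Note that the hypothesis says nothing about $D(y,x-b)$ when $x-b<y$.

Set $\eta:=\Pi(x)-\ell(x-b)$. Since $\Pi(x-b)-\Pi(x)\leq bG(x-b)$, we have
$\eta\geq0$. By definition,
\[ M=\eta\,\Pi(y)+\Pi(x-b)\Pi(y+b)-\Pi(y-b)\ell(x) . \]
If $\ell(x)\leq0$, we are done. If $\ell(x)>0$, then $\Pi(x)>0$, and we use the
identity
\[ \Pi(x)\,M=\eta\,D(y-b,x)+\Pi(x-b)\,D(y,x)+\ell(x)\,D(y-b,x-b) . \]
To verify it, expand the right hand side. The two terms
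$\pm\Pi(x-b)\Pi(y)\ell(x)$ cancel, and the terms containing $\Pi(y-b)$ add up to
$-\Pi(y-b)\ell(x)\Pi(x)$, because $\eta+\ell(x-b)=\Pi(x)$. All three products on
the right hand side are non-negative, and so $M\geq0$.
\end{proof}

The passage to two-point distributions below is a classical device in extremal
problems for independent random variables (see, for example, \cite{Samuels}).

\begin{proof}[Proof of Theorem \ref{key}]
Assume first that each $X_i$ takes at most two values. After reordering we can
write $S=s+\sum_{i=1}^{k}b_iB_i$, where $s$ is a constant, the $B_i$ are
independent and $\{0,1\}$-valued, and $0<b_1\leq\cdots\leq b_k\leq1$. The constant
$s$ has property $(P_{b_1})$. By Lemma \ref{step}, so does $s+b_1B_1$, which
therefore has property $(P_{b_2})$ by Lemma \ref{scale}. Continuing in this way
we find that $S$ has property $(P_{b_k})$, and hence $(P_1)$, as required.

Now let the $X_i$ be arbitrary and suppose that the inequality fails for some
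$y\leq x$, that is,
\begin{equation}\label{fail}
\Pi(y)\big(\Pi(x)-G(x)\big)>\Pi(x)\Pi(y+1) .
\end{equation}
Then $\Pi(x)$ and $\Pi(y)$ are positive, and there is $\gamma>0$ such that
\begin{equation}\label{two}
(1-\gamma)\Pi(x)-G(x)>0\quad\text{and}\quad\gamma\Pi(y)-\Pi(y+1)>0 .
\end{equation}
Conversely, any random variable that satisfies \eqref{two} satisfies
\eqref{fail}.

Fix $i$. For $z\in[0,1]$ let $\varphi(z)\in\RR^2$ be the pair of left hand sides in
\eqref{two}, computed for the sum in which $X_i$ is replaced by $z$. Then
$\EE[\varphi(X_i)]$ lies in the open positive quadrant. It also lies in the convex
hull of $\varphi([0,1])$ and so, by Carath\'eodory's theorem, in a possibly
degenerate triangle with vertices in $\varphi([0,1])$. Moving in the direction
$(1,1)$, we reach a side of the triangle without leaving the quadrant. Hence
$X_i$ can be replaced by a $[0,1]$-valued random variable with at most two values
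so that \eqref{two} still holds. Doing this for $i=1,\ldots,n$ in turn, we
contradict the first part of the proof.
\end{proof}

\section{A converse to Markov's inequality}\label{converse}

For $c\geq1/(e-1)$ we have $K_c=e$, while $\PP[S>t-c]$ is non-decreasing in $c$.
In proving the upper bounds in Theorems \ref{main} and \ref{minimax} we may
therefore assume that
\begin{equation}\label{standing}
0<c\leq\frac{1}{e-1},\qquad K:=K_c=1+\frac1c,\qquad L:=\ln K\geq1 .
\end{equation}

\subsection{Proof of Theorem \ref{main}}

We need one elementary estimate.

\begin{lemma}\label{calc}
Assume \eqref{standing}. Then
\begin{equation}\label{w}
\frac{1}{e^u-1}\leq c+\frac1u-\frac1L,\quad\text{for } 0<u\leq L,
\end{equation}
and $\big(1+\frac{1}{j+c}\big)^{j+1}\leq K$ for every integer $j\geq0$.
\end{lemma}
\begin{proof}
The function $\frac{1}{e^u-1}-\frac1u$ has derivative
$u^{-2}-(2\sinh(u/2))^{-2}>0$, and its value at $L$ is $c-1/L$. This proves
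\eqref{w}. Taking $u=L/(j+1)$ we get $1/(e^u-1)\leq c+j/L\leq j+c$. Thus
$1+\frac{1}{j+c}\leq e^{u}=K^{1/(j+1)}$.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem \ref{main}]
The first inequality is Markov's. For the second, assume \eqref{standing} and set
$x=t-c$. If $\Pi(x)\leq(1+c)G(x)$, then the choice $a=x$ in \eqref{hinge} gives
$\beta_S(t)\leq\Pi(x)/c\leq K\,G(x)$.

Otherwise $G(x)>0$ and $r:=\Pi(x)/G(x)>1+c$. Set $q=1-1/r$. Theorem \ref{key} says
that
\begin{equation}\label{growth}
\Pi(y+1)\geq q\,\Pi(y),\quad\text{for all } y\leq x .
\end{equation}
Let $j\geq1$ be the integer for which $j+c<r\leq j+1+c$. Choosing $a=x-j$ and
applying \eqref{growth} $j$ times, we obtain
\[ \beta_S(t)\leq\frac{\Pi(x-j)}{j+c}\leq\frac{q^{-j}}{(1-q)(j+c)}\cdot G(x) . \]
The coefficient of $G(x)$ is a log-convex function of $q\in(0,1)$, and $q$ lies
between $\frac{j-1+c}{j+c}$ and $\frac{j+c}{j+1+c}$. At these two points the
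coefficient equals
\[ \left(1+\frac{1}{j-1+c}\right)^{j}\quad\text{and}\quad
\left(1+\frac{1}{j+c}\right)^{j+1}, \]
respectively. Both numbers are at most $K$, by Lemma \ref{calc}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{conditional} and \ref{convex}]
If $\EE[S|A]\geq t$ and $a<t$, then
$\Pi(a)\geq\EE[(S-a)\one_A]\geq(t-a)\PP[A]$. Hence
\begin{equation}\label{dual}
\beta_S(t)\geq\PP[A],\quad\text{whenever } \EE[S|A]\geq t .
\end{equation}
Corollary \ref{conditional} follows upon taking $t=\EE[S|A]$. Corollary
\ref{convex} follows from $\PP[W\geq t]\leq\beta_W(t)\leq\beta_S(t)$.
\end{proof}

\subsection{Optimality of the constant}\label{optimal}

Fix any $c>0$, an integer $j\geq0$ and a number $q$ with
$\frac{j+c}{j+1+c}<q<1$. Let $S\sim\text{Bin}(n,1/2)$ and set
\[ k=\left\lfloor\frac{n}{1+q}\right\rfloor,\qquad A=\{S\geq k\},\qquad t=k+j+c . \]
The ratio $\PP[S=i+1]/\PP[S=i]=(n-i)/(i+1)$ is decreasing in $i$, and tends to $q$
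as $n\to\infty$ with $i-k$ fixed. By dominated convergence, the conditional
distribution of $S-k$ given $A$ tends to the geometric distribution with ratio
$q$, and its mean tends to $q/(1-q)>j+c$. Thus $\EE[S|A]\geq t$ for large $n$, and
\eqref{dual} yields
\[ \frac{\beta_S(t)}{\PP[S>t-c]}\geq\frac{\PP[S\geq k]}{\PP[S\geq k+j+1]}
\longrightarrow q^{-(j+1)} . \]
As $q$ decreases to $\frac{j+c}{j+1+c}$, the limit approaches
$\big(1+\frac1{j+c}\big)^{j+1}$. This equals $1+1/c$ for $j=0$ and tends to $e$ as
$j\to\infty$. The proof of Theorem \ref{main} is now complete.

The same example shows that the constants in Corollary \ref{conditional} and, with
$W=\EE[S|\one_A]$, in Corollary \ref{convex} are optimal. Since $\PP[A]\to0$, it also
shows that $K_c$ is optimal in Theorem \ref{minimax}.

\section{Partial information on the summands}\label{classes}

In this section we assume \eqref{standing} and prove Theorem \ref{minimax}. The
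function $f$ will be chosen according to the exponent $h$ that minimises the
exponential bound for the whole family of admissible sums. A sum for which
$\EE[f(S)]$ is not negligible turns out to have almost the same optimal exponent.
Near $t$, its distribution then looks like $e^{-hy}$ times a periodic measure, and
for such measures the loss can be computed.

\subsection{Periodic limits}

Let $Y$ be a sum of independent random variables, each confined to an interval of
length one, and suppose that $Y$ has mean zero and variance $\sigma^2>0$. The third
absolute central moment of each summand is at most its variance. Hence the
Berry-Esseen theorem, which holds with constant $1$ (see \cite{Shevtsova}), gives
\begin{equation}\label{BE}
\sup_y\big|\PP[Y\leq y]-\PP[\sigma Z\leq y]\big|\leq1/\sigma,
\end{equation}
where $Z$ is standard normal.

\begin{lemma}\label{periodic}
Let $Y_k$ be a sequence of such sums, with variances $\sigma_k^2\to\infty$, and set
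$\nu_k=\sigma_k\PP[Y_k\in\cdot\,]$. Then $\nu_k(J)\leq3$ for every interval $J$ of
length one. Moreover, a subsequence of $\nu_k$ converges vaguely to a non-zero
measure that is invariant under translation by some $b\in(0,1]$.
\end{lemma}
\begin{proof}
By \eqref{BE} we have $|\nu_k(J)-\sigma_k\PP[\sigma_kZ\in J]|\leq2$ for every
interval $J$. This gives the first statement, and also $\nu_k([-4,4])\geq1$ for
large $k$. So a subsequence converges, vaguely and as tempered distributions, to a
non-zero measure $\nu$ that is uniformly bounded on unit intervals.

Let $V_{k,i}$ be the difference of two independent copies of the $i$-th summand of
$Y_k$. Then
\[ \rho_k(dy):=\frac{1}{2\sigma_k^2}\sum_iy^2\,\PP\big[|V_{k,i}|\in dy\big] \]
is a probability measure on $[0,1]$, and we may assume that $\rho_k$ converges weakly
to some $\rho$. We have
\[ \big|\EE[e^{\mathrm{i}\xi Y_k}]\big|^2=\prod_i\EE[\cos(\xi V_{k,i})]
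\leq e^{-2\sigma_k^2m_k(\xi)},\quad\text{where}\quad
m_k(\xi):=\int\frac{1-\cos\xi y}{y^2}\,\rho_k(dy) . \]
The integrand is understood to be $\xi^2/2$ at $y=0$. The functions $m_k$ converge
locally uniformly to the corresponding integral $m$ with respect to $\rho$. Let $b$
be a non-zero point of the support of $\rho$, or $b=1$ if there is none. Then $m$ is
continuous, and positive outside $\Gamma:=(2\pi/b)\ZZ$. Hence the Fourier transform
of $\nu_k$ tends to zero locally uniformly outside $\Gamma$, and that of $\nu$ is
supported in $\Gamma$.

Let $g$ be a Schwartz function whose Fourier transform has compact support. The
Fourier transform of $\nu*g$ is supported in a finite subset of $\Gamma$, so
$\nu*g$ is a finite sum of functions $e^{\mathrm{i}\xi y}$, $\xi\in\Gamma$, with
polynomial coefficients. On each progression $y+b\ZZ$ it is therefore a polynomial
and, being bounded, a constant. Letting $g$ run through an approximate identity, we
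conclude that $\nu$ is invariant under translation by $b$.
\end{proof}

\begin{lemma}\label{lattice}
Let $h>0$. Set $\lambda=h$ if $h\leq L$, and $\lambda=1/c$ if $h>L$. If $\nu$ is a
locally finite measure that is invariant under translation by some $b\in(0,1]$, then
\[ \int(1+\lambda y)_+\,e^{-hy}\,\nu(dy)\leq K\int_{(-c,\infty)}e^{-hy}\,\nu(dy) . \]
\end{lemma}
\begin{proof}
Such a measure is a mixture of counting measures on translates of $b\ZZ$, so we may
assume that $\nu$ is one of these. Set $p=e^{-hb}$ and $m=bp/(1-p)$. Since
$b/(1-e^{-hb})$ is increasing in $b$,
\[ m+b=\frac{b}{1-e^{-hb}}\leq\frac{1}{1-e^{-h}}=:R . \]
Given a real number $a$, let $a+d$ be the first atom of $\nu$ to the right of $a$, so
that $0<d\leq b$. Summing geometric series, we find
\[ \int_{(a,\infty)}e^{-hy}\,\nu(dy)=\frac{e^{-h(a+d)}}{1-p},\qquad
\int(y-a)_+\,e^{-hy}\,\nu(dy)=(d+m)\frac{e^{-h(a+d)}}{1-p} . \]
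If $h>L$, take $a=-c$. The ratio of the two integrals in the lemma is
$(d+m)/c\leq R/c$, and $R\leq1/(1-1/K)=1+c$. So the ratio is at most $K$.

If $h\leq L$, take $a=-1/h$ and use $ue^{1-u}\leq1$ with $u=h(d+m)$. The first
integral in the lemma equals $h(d+m)e^{1-hd}/(1-p)\leq e^{hm}/(1-p)$. The second is
at least $e^{hc-hb}/(1-p)$. Their ratio is thus at most $e^{h(R-c)}$. As
$R=1+1/(e^h-1)$, inequality \eqref{w} gives
\[ h(R-c)\leq1+h(1-1/L)\leq L, \]
and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

We use Cram\'er's change of measure. For a sum $S$ of independent $[0,1]$-valued
random variables, set $\Lambda_S(s):=\ln\EE[e^{s(S-t)}]$ and let $\PP_s$ be the
probability measure with density $e^{s(S-t)-\Lambda_S(s)}$. Under $\PP_s$ the
summands are still independent, and $S-t$ has mean $\Lambda_S'(s)$ and variance
$\Lambda_S''(s)$. Comparing third central moments with variances gives
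$|\Lambda_S'''|\leq\Lambda_S''$. Together with $\Lambda_S(0)=0$, this yields
\begin{equation}\label{cgf}
\Lambda_S''(u)\leq e^{|u-s|}\Lambda_S''(s)\quad\text{and}\quad
s\Lambda_S'(s)-\Lambda_S(s)=\int_0^su\Lambda_S''(u)\,du .
\end{equation}

\begin{proof}[Proof of Theorem \ref{minimax}]
The lower bound is Markov's inequality, and optimality was shown in Section
\ref{optimal}. Since $\beta_\CC(t)\leq1$, the last statement follows from the first,
with $M_c=\max\{K_c+1,1/\delta_0(c,1)\}$.

Suppose that no $\delta_0$ works. Then there is a sequence of instances
$(n,\CC_1,\ldots,\CC_n,t)$, whose index we suppress, along which
\begin{equation}\label{bad}
\delta:=\Psi_\CC(t-c)\to0\quad\text{and}\quad\beta_\CC(t)>(K+\varepsilon)\delta .
\end{equation}
Below, $C$ denotes constants that do not depend on the instance. The probability
$\PP[S>t-c]$ is affine in the distribution of each summand, and is jointly lower
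semicontinuous under weak convergence. Replacing each $\CC_i$ by its closed convex
hull therefore leaves $\delta$ unchanged, and it does not decrease $\beta_\CC(t)$. So
we may assume that the $\CC_i$ are compact and convex.

\emph{Step 1. There is $H>0$, depending only on $c$, such that $\Lambda_S(H)>0$ for
some admissible $S$.}

Set $x=t-c$. By \eqref{bad}, some admissible $S$ has
$\Pi(x)>cK\delta\geq(1+c)G(x)$. For this sum \eqref{growth} holds with $q>1/K$. Hence
$\Pi(x+1)>0$ and, for every integer $i\geq0$,
\[ \PP[S>t-i-1]\leq G(x-i-1)\leq\Pi(x-i-2)\leq K^{i+3}\,\Pi(x+1) . \]
Recall that $c<1$. Considering the event $\{S>x+1\}$ and the events
$\{t-i-1<S\leq t-i\}$, we get, for $s>L$,
\[ \EE\big[(S-t)e^{s(S-t)}\big]\geq\Pi(x+1)
\Big(e^{s(1-c)}-K^3\sum_{i\geq0}(i+1)(Ke^{-s})^i\Big) . \]
The right hand side is positive for some $s=s_0$ that depends only on $c$. Thus
$\Lambda_S'(s_0)>0$. With $v=\Lambda_S''(s_0)$, \eqref{cgf} gives
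$\Lambda_S(s_0)>-ve^{s_0}$ and, for $y\geq0$,
\[ \Lambda_S(s_0+y)\geq\Lambda_S(s_0)+v\int_0^y(y-u)e^{-u}\,du
\geq\Lambda_S(s_0)+v(y-1) . \]
So $H=s_0+e^{s_0}+1$ has the required property.

\emph{Step 2. A lower bound on $\delta$.}

On $\CC_1\times\cdots\times\CC_n\times[0,H]$, the function
$\Lambda_S(s)=\sum_i\ln\EE[e^{sX_i}]-st$ is continuous, concave in the $n$-tuple of
distributions and convex in $s$. By the minimax theorem \cite{Sion} it has a saddle
point $(S^*,h)$. Writing $I=-\Lambda_{S^*}(h)$, this means that
\begin{equation}\label{saddle}
\Lambda_S(h)\leq-I\leq\Lambda_{S^*}(s),\quad\text{for all admissible $S$ and all }
s\in[0,H] .
\end{equation}
Taking $s=0$ gives $I\geq0$, and so $h<H$ by Step 1. If $h=0$, then
$\EE[S^*]\geq t$, and Corollary \ref{conditional} gives $\delta\geq1/K$. We may
therefore assume that $0<h<H$, so that $\Lambda_{S^*}'(h)=0$.

Under $\PP_h$ the sum $S^*$ has mean $t$ and a variance $\tau^2$ for which, by
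\eqref{cgf}, $I\geq e^{-H}h^2\tau^2/2$. Corollary \ref{conditional} and Chebyshev's
inequality show that
\[ \PP_h\big[t-c<S^*\leq t+\sqrt{2K}\,\tau\big]\geq\frac1K-\frac1{2K} . \]
Undoing the change of measure, we obtain
\begin{equation}\label{lower}
\delta\geq\frac{1}{2K}\,e^{-I-\sqrt{2K}h\tau}\geq\frac{1}{2K}\,e^{-I-C\sqrt I} .
\end{equation}
In particular, $I\to\infty$.

\emph{Step 3. The choice of $f$.}

Pass to a subsequence along which $h\to h_0\in[0,H]$. Set $\lambda=h$ if $h_0\leq L$,
and $\lambda=1/c$ if $h_0>L$. In both cases $\lambda/h$ has a finite, positive limit.
Applying \eqref{bad} to $f(y)=(1+\lambda(y-t))_+$, we find an admissible $S$ such that
\begin{equation}\label{witness}
\EE\big[(1+\lambda(S-t))_+\big]>(K+\varepsilon)\delta .
\end{equation}
Write $\Lambda=\Lambda_S$. For $s\in[h/2,2h]$ the ratio $s/\lambda$ stays in a compact
subset of $(0,\infty)$, and so $(1+\lambda y)_+\leq Ce^{sy}$ for all $y$. Hence
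\eqref{saddle}, \eqref{lower} and \eqref{witness} give
\[ \Lambda(h)\leq-I\quad\text{and}\quad\Lambda(s)\geq-I-C\sqrt I,
\;\text{ for } s\in[h/2,2h] . \]
It follows that $\Lambda(0)-2\Lambda(h)+\Lambda(2h)\geq I/2$ eventually. The left hand
side equals $h^2\Lambda''$ at some point of $[0,2h]$. By \eqref{cgf}, then,
$h^2\Lambda''\geq\kappa I$ on all of $[0,2h]$, where $\kappa=e^{-2H}/2$. Let $\theta$
minimise $\Lambda$ on $[h/2,2h]$. Since $\Lambda'(\theta)(h-\theta)\geq0$,
\[ C\sqrt I\geq\Lambda(h)-\Lambda(\theta)\geq
\frac{\kappa I}{2}\left(1-\frac\theta h\right)^2 . \]
Thus $\theta/h\to1$. Eventually $\theta$ is an interior point and
$\Lambda'(\theta)=0$.

Let $Y$ have the distribution of $S-t$ under $\PP_\theta$. It has mean zero, and its
variance $\sigma^2=\Lambda''(\theta)$ satisfies $\theta\sigma\to\infty$, hence also
$\sigma\to\infty$. As $\PP[S>t-c]\leq\delta$, inequality \eqref{witness} implies
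\begin{equation}\label{tilted}
\EE\big[(1+\lambda Y)_+\,e^{-\theta Y}\big]>
(K+\varepsilon)\,\EE\big[\one_{\{Y>-c\}}\,e^{-\theta Y}\big] .
\end{equation}

\emph{Step 4. Passing to the limit.}

Suppose first that $h_0=0$, so that $\theta\to0$ and $\lambda/\theta\to1$. The two
functions of $Y$ in \eqref{tilted} have total variation at most $C$. By \eqref{BE},
replacing $Y$ by $\sigma Z$ changes each expectation by at most $C/\sigma$. Multiply
\eqref{tilted} by $\sqrt{2\pi}\,\theta\sigma$. The errors become $O(\theta)$ and, since
$\theta\sigma\to\infty$, dominated convergence gives
\[ e=\int(1+u)_+\,e^{-u}\,du\geq(K+\varepsilon)\int_0^\infty e^{-u}\,du . \]
This contradicts $K\geq e$.

Suppose now that $h_0>0$, and let $\lambda_0=\lim\lambda$. Multiply \eqref{tilted} by
$\sigma$ and pass to a subsequence along which $\sigma\PP[Y\in\cdot\,]$ tends to a
measure $\nu$ as in Lemma \ref{periodic}. The integrands on the left are continuous,
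converge locally uniformly, vanish on a common left half-line and decay exponentially
at a uniform rate. By the uniform bound in Lemma \ref{periodic}, their integrals
converge. On the right we use lower semicontinuity, the set $(-c,\infty)$ being open.
We obtain
\[ \int(1+\lambda_0y)_+\,e^{-h_0y}\,\nu(dy)\geq
(K+\varepsilon)\int_{(-c,\infty)}e^{-h_0y}\,\nu(dy) . \]
The last integral is finite and positive, since $\nu$ is periodic and non-zero. This
contradicts Lemma \ref{lattice}.
\end{proof}

We do not know whether the error term in Theorem \ref{minimax} is needed.

\begin{que}
Is $\beta_\CC(t)\leq K_c\cdot\Psi_\CC(t-c)$ for all classes and all $t$?
\end{que}

\section{Unbounded random variables}\label{unbounded}

The induction in Section \ref{stoploss} need not start from a constant. This allows one
unbounded summand, for example a normal or an exponential one.

\begin{prop}
Let $X_0,X_1,\ldots,X_n$ be independent. Assume that $X_1,\ldots,X_n$ take values in
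$[0,1]$, and that $X_0$ is integrable with a log-concave stop-loss transform, as is the
case when $X_0$ has a log-concave density. Then the inequalities of Theorems \ref{main}
and \ref{key} and of Corollaries \ref{conditional} and \ref{convex} hold for
$S=\sum_{i=0}^nX_i$.
\end{prop}
\begin{proof}
By Lemma \ref{scale}, every translate of $X_0$ has property $(P_b)$ for all $b>0$. In the
proof of Theorem \ref{key}, replace the constant $s$ by $s+X_0$ and perform the two-point
reduction on $X_1,\ldots,X_n$ only. The map $\varphi$ is still bounded, because $X_0$ is
integrable. The other inequalities were deduced from Theorem \ref{key} alone.
\end{proof}

In view of Theorem \ref{Lingthm}, one may hope that Corollary \ref{conditional} requires
only the one-sided bound $X_i\leq\EE[X_i]+1$. Our last result shows that this is false for
every shift and every constant.

\begin{prop}
For every $c>0$ and every positive integer $N$ there are independent random variables
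$X_1,\ldots,X_n$ with $X_i\leq\EE[X_i]+1$, and an event $A$, such that $S=\sum_iX_i$ and
$t=\EE[S|A]$ satisfy
\[ \beta_S(t)\geq\PP[A]=(N+1)\cdot\PP[S>t-c]>0 . \]
\end{prop}
\begin{proof}
Choose an integer $m\geq\max\{2,c(N+1)\}$ and set $n=N(m-1)$. Let $X_i$ equal $-m$ with
probability $1/m$, and $0$ otherwise. Then $X_i\leq0=\EE[X_i]+1$ and
\[ \PP[S=-m]=\frac{n}{m-1}\cdot\PP[S=0]=N\cdot\PP[S=0] . \]
For $A=\{S\geq-m\}$ we have $\PP[A]=(N+1)\PP[S=0]$ and $t=-m+\frac{m}{N+1}$. Hence
$-m\leq t-c<0$, and so $\PP[S>t-c]=\PP[S=0]$. The bound on $\beta_S(t)$ is \eqref{dual}.
\end{proof}

\end{document}
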